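# Step Lengths of Optimal Local Order for the Least Squares Iterative Method under an Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares iterative method for problems with equality constraints follows the negative gradient of the squared residual of the Lagrange equations. Sok proved that it converges linearly near a regular solution. We keep its direction and change only its step length. If the second derivatives are Lipschitz continuous and a local error bound holds, an explicit rule gives local convergence of Q-order at least $2^{1/r}$, where $r$ is the number of distinct nonzero singular values of the Jacobian at the limit. No constraint qualification is needed, and solutions need not be isolated. For each $r\ge2$, no rule using only the data at the iterates attains a higher order on all $C^3$ problems. For smooth data, a second rule converges R-superlinearly near singular solutions of corank one and finite multiplicity.

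## 1. Introduction

A nonlinear program with equality constraints can be approached by minimizing the sum of squares of its Lagrange equations. Sok [16] did this by gradient steps scaled with the Frobenius norm of the Jacobian. The proof of Theorem 4.1 of that paper gives local linear convergence when the data are $C^3$, the Hessian of the Lagrangian is positive definite, and the constraint gradients are independent.

Linear convergence of gradient steps is now known under a local error bound; see Rebjock and Boumal [14]. Under fourth-order growth, Davis, Drusvyatskiy and Jiang [3] reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ gradient steps. Superlinear rates are available if the direction is changed, as in the Levenberg–Marquardt method under an error bound [17] and in methods for corank-one roots [8, 11].

For the gradient direction itself, the superlinear results known to us concern quadratic functions. Exact line search is in general only linear (Akaike [1]). Steps equal to the reciprocal eigenvalues give finite termination (Lai [9]), and Fletcher [4] and Gu [6] study steps based on Ritz values. The Barzilai–Borwein step [2] is R-superlinear in two dimensions, but fails to be superlinear on an open set of problems in every dimension at least four [10].

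This paper shows that, under an error bound and with Hölder continuous second derivatives, step lengths alone give local Q-superlinear convergence on nonlinear problems of any dimension. We determine the best possible worst-case order in terms of the number of distinct singular values. We also obtain R-superlinear convergence for smooth problems at corank-one solutions of finite multiplicity, where the error bound fails.

## 2. Problems with Equality Constraints

Consider

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $n,m\ge1$. Put $N=n+m$, $\nu=(x,\lambda)$, $L(\nu)=f(x)+\lambda^Tg(x)$, and

$$Y(\nu)=\begin{pmatrix}L_x(\nu)\\ g(x)\end{pmatrix},\qquad A(\nu)=Y'(\nu)=\begin{pmatrix}L_{xx}(\nu)&g'(x)^T\\ g'(x)&0\end{pmatrix}.$$

The matrix $A$ is symmetric. Let $S=\{\nu:Y(\nu)=0\}$. Besides $f,g\in C^3$, the hypotheses of [16] are:

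(1) $\bar\nu=(\bar x,\bar\lambda)\in S$;

(2) $L_{xx}(\bar\nu)$ is positive definite;

(3) $g'(\bar x)$ has rank $m$.

We assume (1) throughout. Our main theorem replaces the other hypotheses by the following two.

**(H)** Near $\bar x$, the second derivatives of $f$ and $g$ are Hölder continuous with a given exponent $\gamma\in(0,1]$.

**(E)** There is $\kappa>0$ such that $\operatorname{dist}(\nu,S)\le\kappa\|Y(\nu)\|$ near $\bar\nu$.

Conditions (2) and (3) make $A(\bar\nu)$ nonsingular, so they imply (E). More generally, (E) holds whenever $\bar\lambda$ is noncritical, meaning that no nonzero $\xi\in\ker g'(\bar x)$ has $L_{xx}(\bar\nu)\xi$ in the range of $g'(\bar x)^T$ [7, Section 1.3]. In particular, (E) follows from the second-order sufficient condition, whatever the rank of $g'(\bar x)$.

We also treat the following singular case.

**(S)** Near $\bar x$, $f$ and $g$ are $C^\infty$; the matrix $A(\bar\nu)$ has rank $N-1$; and $\|Y(\nu)\|\ge c\|\nu-\bar\nu\|^p$ near $\bar\nu$ for some $c>0$ and some integer $p$. The least such $p$ is the multiplicity.

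For example, $f=x_1^4+x_2^2$ and $g=x_2$ satisfy (S) at the origin with $p=3$.

We write $\|\cdot\|$ for the Euclidean vector norm and its operator norm, and $\|\cdot\|_E$ for the Frobenius norm. The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For errors $e_k\to0$, the Q-order is the supremum of the $s$ with $e_{k+1}=O(e_k^s)$. The R-order is the supremum of the $s$ with $e_k=O(q^{s^k})$ for some $q<1$. The Q-order never exceeds the R-order [13, Chapter 9].

## 3. Derivation of the Step Lengths

The gradient of $M=\|Y\|^2$ is $2AY$. With $Y_k=Y(\nu^{(k)})$ and $A_k=A(\nu^{(k)})$, the iteration is

$$\nu^{(k+1)}=\nu^{(k)}-h_kA_kY_k,\qquad h_k=\frac{\alpha_k}{\|A_k\|_E^2}. \tag{3.1}$$

In [16], $\alpha_k$ is a constant in $(0,2)$. We let it vary, without the bound 2, and specify $h_k$ directly.

To first order, $Y_{k+1}=(I-h_kA_k^2)Y_k$. As in the quadratic case [9], a reciprocal eigenvalue of $A_k^2$ therefore removes one spectral component of the residual. This alone does not give Q-superlinear convergence, because other components may be just as large.

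Our rule stops slightly short of removing the component and leaves it at a prescribed level $\eta_{k+1}$. The levels lie above the nonlinear error and are widely separated from one another. Eventually a single component dominates at every iteration.

Put $\beta(\nu)=\|A^2Y\|^2/\|AY\|^2$, the reciprocal of the exact line search step for the linearized problem.

**Algorithm 1**

*Step 1.* Choose $\nu^{(0)}$, and set $k=0$ and $\eta_0=\|Y_0\|$.

*Step 2.* Put $\varepsilon_k=\|Y_k\|$, and stop if $\varepsilon_k=0$. If $k=0$ or $\varepsilon_k<\delta^2$, renew the stored data as follows.

- Set $\delta=\varepsilon_k$ and $B=A_k^2$.
- Compute orthonormal eigenvectors $v_1,\dots,v_N$ of $B$, with eigenvalues $b_1\le\dots\le b_N$, and put $b_0=0$.
- Set $\hat r=\max\{1,\#\{j:b_j-b_{j-1}>\delta^{\gamma/2}\}\}$ and $\hat\rho=(1+\gamma)^{1/\hat r}$.

*Step 3.* Among the $v_j$ with $b_j\ge\frac34\beta(\nu^{(k)})$, let $v$ be one that maximizes $|v_j^TY_k|$. Put $\theta_k=\|A_kv\|^2$.

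*Step 4.* Set

$$\eta_{k+1}=\min\Big\{\frac{\varepsilon_k}{2},\ (k+1)\max\big(\eta_k^{\hat\rho},\,\varepsilon_k^{1+\gamma}\big)\Big\},\qquad h_k=\frac{1-\eta_{k+1}/\varepsilon_k}{\theta_k}. \tag{3.2}$$

Apply (3.1), increase $k$ by one, and return to Step 2.

A new decomposition is made only after the residual has been squared. Thus, for $\varepsilon<\varepsilon_0<1$, at most $1+\log_2(\log\varepsilon/\log\varepsilon_0)$ decompositions occur while the residual is at least $\varepsilon$. The remaining linear algebra costs $O(N^2)$ operations per iteration, as in [16].

In case (S) we alternate short and long steps. This is the pattern of the ravine method [5] and of [3]. The long step imitates Schröder's correction of Newton's method at a multiple root [15], with the multiplicity estimated from the current data.

**Algorithm 2**

*Step 1.* Choose $\nu^{(0)}$ and set $k=0$.

*Step 2.* Stop if $Y_k=0$. Let $\mu$ be the eigenvalue of $A_k$ of least modulus, $u$ a unit eigenvector for it, and $\mu_1\le\dots\le\mu_{N-1}$ the other eigenvalues. Put $y=u^TY_k$ and $w=Y_k-yu$.

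*Step 3.* If $\|w\|>y^2$, take the short step $h_k=1/\mu_j^2$, where $j=1+(k\bmod(N-1))$. Otherwise take the long step $h_k=\hat p/\mu^2$, where $\hat p$ is the integer nearest to $\log|y|/\log|y/\mu|$.

*Step 4.* Apply (3.1), increase $k$ by one, and return to Step 2.

## 4. Theoretical Basis of the Algorithms

**Theorem 4.1.** Assume (H) and (E). There are a neighborhood $U$ of $\bar\nu$ and a number $q<1$ such that, for every $\nu^{(0)}\in U$, Algorithm 1 is well defined, has positive step lengths, and satisfies the following.

(a) At every step,

$$\|Y_{k+1}\|\le q\|Y_k\|,\qquad \operatorname{dist}(\nu^{(k+1)},S)\le q\operatorname{dist}(\nu^{(k)},S).$$

The iterates stop at, or converge to, a point $\nu^*\in S$.

(b) Suppose that they do not stop, and let $r\le n+m$ be the number of distinct nonzero singular values of $A(\nu^*)$. There is a constant $C$, which may depend on $\nu^{(0)}$, such that for all $k\ge1$,

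$$\|\nu^{(k+1)}-\nu^*\|\le Ck\,\|\nu^{(k)}-\nu^*\|^{\rho},\qquad \rho=(1+\gamma)^{1/r}.$$

In particular, the Q-order is at least $\rho$.

Under the hypotheses of [16] we have $\gamma=1$ and $\nu^*=\bar\nu$. Part (a) is then a contraction inequality of the form proved there, and part (b) raises the order from one to $2^{1/r}$.

To state that this order is optimal, define a *step rule* to be a sequence of Borel functions that determine the real numbers $\alpha_k$. The $k$-th function may use $\nu^{(0)},\dots,\nu^{(k)}$, the values of $f$, $g$ and their first and second derivatives at these points, and a random seed. Its memory and computing time are unrestricted.

**Theorem 4.2.** Let $r\ge2$, $\gamma\in(0,1]$ and $\rho=(1+\gamma)^{1/r}$. For every step rule there is a problem (2.1) with the following properties.

(a) It satisfies (1)–(3) and (H), and it is $C^3$ if $\gamma=1$. Moreover $S=\{\bar\nu\}$, and $A(\bar\nu)$ has exactly $r$ distinct singular values.

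(b) For almost every initial value and almost every seed, there is $C$ such that the iterates (3.1) satisfy

$$\|\nu^{(k)}-\bar\nu\|\ge\exp(-Ck^2\rho^k)\qquad(k\ge1).$$

Hence neither their R-order nor their Q-order exceeds $\rho$.

**Theorem 4.3.** Assume (S), with multiplicity $p$. There are a neighborhood $U$ of $\bar\nu$ and a constant $C$ such that, for every $\nu^{(0)}\in U$, Algorithm 2 is well defined, has positive step lengths, and satisfies

$$\|\nu^{(k)}-\bar\nu\|\le\big(C\|\nu^{(0)}-\bar\nu\|\big)^{2^{\lfloor k/(4pN)\rfloor}},\qquad C\|\nu^{(0)}-\bar\nu\|\le\tfrac12 .$$

Thus accuracy $\varepsilon$ is reached in $O(pN\log\log(1/\varepsilon))$ steps.

For $p=2$ the function $M$ has fourth-order growth, and this count improves the $O(\log^2(1/\varepsilon))$ of [3]. The method of [3], however, allows kernels of any dimension and uses no eigenvalues.

Theorem 4.1 will follow from Lemmas 4.1–4.3, in which (H) and (E) are assumed. By (H), $A$ is $\gamma$-Hölder near $\bar\nu$, and there

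$$Y(\nu')=Y(\nu)+A(\nu)(\nu'-\nu)+O(\|\nu'-\nu\|^{1+\gamma}). \tag{4.1}$$

Let $\Lambda>0$ bound $\|A\|^2$ near $\bar\nu$, and put $\beta_0=1/(4\kappa^2)$.

**Lemma 4.1.** For all $\nu\notin S$ close enough to $\bar\nu$,

$$\beta_0\le\|AY\|^2/\|Y\|^2\le\beta\le\Lambda. \tag{4.2}$$

There is $q<1$ such that, for these $\nu$ and all $h\in[1/(2\Lambda),\,3/(2\beta)]$, the point $\nu^+=\nu-hAY$ satisfies $\|Y(\nu^+)\|\le q\|Y(\nu)\|$ and $\operatorname{dist}(\nu^+,S)\le q\operatorname{dist}(\nu,S)$.

*Proof.* Put $\varepsilon=\|Y(\nu)\|$, and let $\nu-e$ be a point of $S$ nearest to $\nu$. Then $\|e\|\le\kappa\varepsilon$, and (4.1) gives $Ae=Y+O(\varepsilon^{1+\gamma})$. Since $A$ is symmetric,

$$e^TAY=\varepsilon^2(1+O(\varepsilon^\gamma)).$$

Hence $\|AY\|\ge\varepsilon/(2\kappa)$ near $\bar\nu$. The second inequality in (4.2) follows from $\|AY\|^2=Y^TA^2Y\le\varepsilon\|A^2Y\|$, and the third from the definition of $\Lambda$.

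For $h$ in the stated range we have $h\le3/(2\beta_0)$, so $Y(\nu^+)=Y-hA^2Y+O(\varepsilon^{1+\gamma})$. Also

$$\|Y-hA^2Y\|^2=\varepsilon^2-h(2-h\beta)\|AY\|^2\le\Big(1-\frac{\beta_0}{4\Lambda}\Big)\varepsilon^2 .$$

This proves the first contraction. Finally $h\|AY\|^2\le h\beta\varepsilon^2\le\frac32\varepsilon^2$, so for small $\varepsilon$,

$$\|e-hAY\|^2\le\|e\|^2-\frac{h\varepsilon^2}{4}\le\Big(1-\frac{\beta_0}{2\Lambda}\Big)\|e\|^2 .$$

This proves the second. ∎

**Lemma 4.2.** For $\nu^{(0)}$ close enough to $\bar\nu$, Algorithm 1 is well defined and Theorem 4.1(a) holds. Moreover $h_k\asymp1$, $\|\nu^{(k)}-\nu^*\|\asymp\varepsilon_k$, and the vector $v$ of Step 3 satisfies $|v^TY_k|\gtrsim\varepsilon_k$.

*Proof.* Suppose that $\nu^{(0)},\dots,\nu^{(k)}$ lie in a small ball about $\bar\nu$ on which $\|Y\|<1$, and that $\varepsilon_k>0$. By taking the ball small we make $\|B-A_k^2\|$ as small as we wish.

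Write $\beta=\beta(\nu^{(k)})$ and $\pi(b)=b(b-\frac34\beta)$. By (4.2),

$$Y_k^T\pi(A_k^2)Y_k=\tfrac14\beta\|A_kY_k\|^2\ge\tfrac14\beta_0^2\varepsilon_k^2 .$$

For a small ball it follows that

$$\sum_j\pi(b_j)(v_j^TY_k)^2=Y_k^T\pi(B)Y_k\ge\tfrac18\beta_0^2\varepsilon_k^2 .$$

The terms with $b_j<\frac34\beta$ are nonpositive, and $\pi(b_j)\le\Lambda^2$ for all $j$. Therefore Step 3 has an admissible vector, and

$$(v^TY_k)^2\ge\frac{\beta_0^2\,\varepsilon_k^2}{8N\Lambda^2}.$$

Further, $\Lambda\ge\theta_k\ge\frac34\beta-\|B-A_k^2\|\ge\frac23\beta$. By (3.2), $h_k$ lies in the range of Lemma 4.1. Both contractions thus hold at step $k$, and $\|\nu^{(k+1)}-\nu^{(k)}\|\lesssim\varepsilon_k\le q^k\varepsilon_0$.

The total displacement is $O(\varepsilon_0)$, so by induction the iterates stay in the ball if $\nu^{(0)}$ is close enough to its center. They stop at or converge to some $\nu^*\in S$, and summing the steps gives $\|\nu^{(k)}-\nu^*\|\lesssim\varepsilon_k$. The reverse inequality holds because $Y$ is locally Lipschitz. ∎

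Now fix a sequence that does not stop. Until the end of the proof of Theorem 4.1, constants may depend on this sequence. Let $\sigma_1^2,\dots,\sigma_r^2$ be the distinct positive eigenvalues of $H=A(\nu^*)^2$; by (4.2), $r\ge1$. Let $P_1,\dots,P_r$ be the corresponding orthogonal projectors, and put $d_i(k)=\|P_iY_k\|$.

**Lemma 4.3.** For all large $k$,

$$\eta_{k+1}=(k+1)\max(\eta_k^\rho,\varepsilon_k^{1+\gamma})\le\eta_k, \tag{4.3}$$

and one can select an index $i(k)\in\{1,\dots,r\}$ so that the following hold.

(i) $d_{i(k)}(k)\asymp\varepsilon_k$.

(ii) If $s$ is large, $s<t\le s+r+1$, and $i(l)\ne i(s)$ for $s<l<t$, then $d_{i(s)}(t)\asymp\eta_{s+1}$.

*Proof.* After Step 2 we always have $\delta^2\le\varepsilon_k$, so $\delta\to0$. By Lemma 4.2, $\|B-H\|=O(\delta^\gamma)$. The ordered eigenvalues of $B$ and $H$ therefore differ by $O(\delta^\gamma)=o(\delta^{\gamma/2})$. Consequently $\hat r=r$ and $\hat\rho=\rho$ for large $k$.

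The vector $v$ of Step 3 belongs to an eigenvalue $b\ge\frac34\beta_0$ of $B$, and $\|(H-bI)v\|=O(\delta^\gamma)$. Hence there is a unique $i=i(k)$ with $b=\sigma_i^2+O(\delta^\gamma)$, and $\|v-P_iv\|=O(\delta^\gamma)$. Together with $|v^TY_k|\gtrsim\varepsilon_k$, this gives (i).

The error of a Rayleigh quotient is quadratic in the error of the eigenvector, so

$$\theta_k=v^THv+O(\varepsilon_k^\gamma)=\sigma_i^2+O(\delta^{2\gamma}+\varepsilon_k^\gamma)=\sigma_i^2+O(\varepsilon_k^\gamma). \tag{4.4}$$

By (4.1) and Lemma 4.2, $Y_{k+1}=(I-h_kH)Y_k+O(\varepsilon_k^{1+\gamma})$. Since $\varepsilon_k$ decays geometrically, (3.2) gives $\eta_{k+1}\ge(k+1)\varepsilon_k^{1+\gamma}$ for large $k$. Thus

$$d_j(k+1)=|1-h_k\sigma_j^2|\,d_j(k)+O(\eta_{k+1}/k)\qquad(1\le j\le r). \tag{4.5}$$

For $j=i(k)$, (3.2) and (4.4) give $1-h_k\sigma_j^2=(\eta_{k+1}/\varepsilon_k)(1+O(1/k))$. By (i),

$$d_{i(k)}(k+1)\asymp\eta_{k+1}. \tag{4.6}$$

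In particular $\eta_k\lesssim\varepsilon_k$. The second entry of the minimum in (3.2) is therefore $O(k\varepsilon_k^\rho)=o(\varepsilon_k)$. This proves the equality in (4.3) and shows that $\eta_{k+1}/\varepsilon_k\to0$. The inequality in (4.3) holds for large $k$ because $(k+1)\eta_k^{\rho-1}\to0$ and

$$(k+1)\varepsilon_k^{1+\gamma}\le(k+1)q\,\varepsilon_{k-1}^{1+\gamma}\le k\,\varepsilon_{k-1}^{1+\gamma}\le\eta_k .$$

Finally, $h_k\sigma_{i(k)}^2\to1$. For $j\ne i(k)$, the factor $|1-h_k\sigma_j^2|$ therefore lies between two positive constants. To obtain (ii), start from (4.6) at time $s$ and apply (4.5) at most $r$ times. By (4.3), each error term is $O(\eta_{s+1}/s)$. ∎

*Proof of Theorem 4.1.* Only (b) remains. All times below are taken sufficiently large.

Two of the $r+1$ indices $i(k-r),\dots,i(k)$ coincide. Let $s<t$ be consecutive occurrences of one index in this range. Lemma 4.3 and the monotonicity of $\varepsilon_k$ give

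$$\varepsilon_k\le\varepsilon_t\asymp d_{i(t)}(t)\asymp\eta_{s+1}\le\eta_{k-r+1}. \tag{4.7}$$

By (4.3), $\eta_{l+1}\ge\eta_l^\rho$ for large $l$. Since $\rho^r=1+\gamma$, we obtain $\eta_k^\rho\ge\eta_{k-r+1}^{1+\gamma}\gtrsim\varepsilon_k^{1+\gamma}$. Hence

$$\eta_{k+1}\asymp k\,\eta_k^\rho=o(\eta_k). \tag{4.8}$$

Next, an index selected at time $s$ is selected again by time $s+r$. Otherwise Lemma 4.3(ii) and (4.7) would give

$$\eta_{s+1}\asymp d_{i(s)}(s+r+1)\le\varepsilon_{s+r+1}\lesssim\eta_{s+2},$$

contrary to (4.8).

There are only finitely many indices. Thus, for large $k$, the index $i(k)$ has a last earlier occurrence $s(k)$, and $k-r\le s(k)<k$. By Lemma 4.3,

$$\varepsilon_k\asymp\eta_{s(k)+1}. \tag{4.9}$$

The map $k\mapsto s(k)$ is injective, since $k$ is the first time after $s(k)$ at which the same index recurs. If $s(k+1)<s(k)$ held for infinitely many $k$, then (4.8) and (4.9) would make $\varepsilon_{k+1}/\varepsilon_k$ unbounded, contrary to (a). Therefore $s(k+1)\ge s(k)+1$ for large $k$, and

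$$\varepsilon_{k+1}\lesssim\eta_{s(k)+2}\lesssim k\,\eta_{s(k)+1}^\rho\lesssim k\,\varepsilon_k^\rho .$$

Lemma 4.2 converts this into the stated inequality, and enlarging $C$ covers the finitely many early steps. The assertion about the Q-order follows because $k\varepsilon_k^a\to0$ for every $a>0$. ∎

For Theorem 4.2 we hide the solution behind nested local perturbations, a standard device in complexity theory [12]. Fix a smooth function $X$, supported in $[-1,1]$, with $X(s)=s$ for $|s|\le\frac12$. For $0<c_0\le\frac1{16}$ and a sequence $\omega_1,\omega_2,\dots$ in $[-1,1]$, put

$$a_j=\frac{c_0\,2^{-(1+\gamma)j}}{j},\qquad z_j=\sum_{l=1}^j\omega_la_l,\qquad z=\lim_{j\to\infty}z_j,$$

with $z_0=0$, and define

$$F(t)=\frac{t^2}{2}-\sum_{j\ge1}T_j(t),\qquad T_j(t)=\omega_ja_j2^{-j}X\big(2^j(t-z_{j-1})\big).$$

For $t\ne z$, let $D(t)$ be the least $j\ge0$ with $|t-z_j|>2^{-j}$. Write $\log_2^+=\max(\log_2,0)$.

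**Lemma 4.4.** The function $F$ has a $\gamma$-Hölder second derivative, and is $C^3$ if $\gamma=1$. It satisfies $F'(z)=0$, $F''(z)=1$, and $|F''-1|=O(c_0)$ uniformly in $t$ and $\omega$. Near a point $t\ne z$, it is determined by $\omega_1,\dots,\omega_{D(t)}$, and

$$D(t)\le2+\log_2^+(1/|t-z|).$$

*Proof.* We have $\sum_{l>j}a_l\le2^{-j}/16$. Hence $T_j$ is affine with slope $\omega_ja_j$ for $|t-z|\le2^{-j-2}$, and vanishes for $|t-z|\ge2^{-j+1}$. At any point, at most four of the $T_j''$ are nonzero. Also

$$|T_j''|\lesssim c_02^{-\gamma j}/j,\qquad |T_j'''|\lesssim c_02^{(1-\gamma)j}/j .$$

The series thus converges in $C^2$, which gives the values at $z$, and $|F''-1|=O(c_0)$. The two bounds give each $T_j''$ a $\gamma$-Hölder constant $O(c_0)$. At most eight of these terms are nonzero at two given points, so $F''$ is $\gamma$-Hölder. If $\gamma=1$, then $F$ is smooth away from $z$ and $F'''(t)\to0$ as $t\to z$, so $F\in C^3$.

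Let $j=D(t)$. For $l>j$ we have $|t-z_{l-1}|>\frac{15}{16}2^{-j}$, while $2^{-l}\le\frac12 2^{-j}$. All these $T_l$ therefore vanish on a common neighborhood of $t$. If $j\ge1$, then $|t-z_{j-1}|\le2^{-j+1}$, and so $|t-z|\le2^{-j+2}$. ∎

*Proof of Theorem 4.2.* Take independent copies $F_1,\dots,F_r$ of $F$, with all the $\omega$'s independent and uniform on $[-1,1]$. Let $\bar x_i$ be the point $z$ belonging to $F_i$. In the variables $x_0,\dots,x_r$, consider

$$f(x)=\frac{x_0^2}{2}+\sum_{i=1}^r iF_i(x_i),\qquad g(x)=\sqrt2\,x_0 .$$

For small $c_0$, $f$ is strongly convex, and the only point of $S$ has $x_0=\lambda=0$ and $x_i=\bar x_i$. There, $A$ is the direct sum of $\operatorname{diag}(1,\dots,r)$ and a $2\times2$ block with eigenvalues $2$ and $-1$. Thus (a) holds for every outcome.

Fix the initial value and the seed, and put

$$e_i^{(k)}=x_i^{(k)}-\bar x_i,\qquad \ell_i(k)=\max_{l\le k}\log_2^+\big(1/|e_i^{(l)}|\big).$$

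*The gain in one step is limited.* At each iterate, and for each $i$, reveal the variables of $F_i$ in order until $D(x_i^{(k)})$ is determined. Let $J_i(k)$ be the number revealed so far. By Lemma 4.4, $J_i(k)\le\ell_i(k)+2$, and the revealed variables determine $\nu^{(k+1)}$.

Each decision to reveal a variable depends only on those already revealed. Conditionally on them, the others remain independent and uniform. If we condition also on all unrevealed variables except the next one of $F_i$, then $\bar x_i$ is uniform on an interval of length $2a_{J_i(k)+1}$. Hence

$$\Pr\big(|e_i^{(k+1)}|\le s\,a_{J_i(k)+1}\big)\le s\qquad(s\ge0).$$

The same holds for the initial point, with no variables revealed. Taking $s=0$ shows inductively that almost surely no $e_i^{(k)}$ vanishes, so the procedure is well defined.

Now take $s=(k+2)^{-2}$. By the Borel–Cantelli lemma, almost surely there is $C$ such that, for all $k$ and $i$,

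$$\ell_i(k+1)\le(1+\gamma)\ell_i(k)+\log_2(\ell_i(k)+3)+2\log_2(k+2)+C .$$

This first gives $\ell_i(k)=O(4^k)$ and then, with a larger $C$,

$$\ell_i(k+1)\le(1+\gamma)\ell_i(k)+C(k+1). \tag{4.10}$$

*A step gains much in at most one coordinate.* By (3.1),

$$e_i^{(k+1)}=(1-h_ki^2\chi_{ik})\,e_i^{(k)},\qquad \chi_{ik}=F_i''(x_i^{(k)})\,\frac{F_i'(x_i^{(k)})}{e_i^{(k)}} .$$

Put $\zeta=1/(2r)$. We fix $c_0$ at the outset so small that $|\chi_{ik}-1|\le\zeta$ always holds, as Lemma 4.4 permits.

Call step $k$ *effective for $i$* if $|1-h_ki^2\chi_{ik}|<\zeta$. In that case

$$\frac{1-\zeta}{1+\zeta}<h_ki^2<\frac{1+\zeta}{1-\zeta}.$$

If a step were effective for two indices $i<i'\le r$, we would have $i'/i<(1+\zeta)/(1-\zeta)<r/(r-1)$, which is impossible. If a step is not effective for $i$, then

$$\ell_i(k+1)\le\ell_i(k)+\log_2(2r). \tag{4.11}$$

For each $k\ge1$, some coordinate $i$ has at most $k/r$ effective steps among the first $k$. Apply (4.10) at those steps and (4.11) at the others. This gives $\ell_i(k)=O\big(k^2(1+\gamma)^{k/r}\big)$, and hence the inequality in (b).

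We have shown that, for each initial value and seed, this inequality holds for almost every problem in the family. By Fubini's theorem, some problem in the family satisfies it for almost every initial value and seed. ∎

For Theorem 4.3 we use coordinates centered at $\bar\nu$. Let $\bar u$ be a unit vector spanning $\ker A(0)$, and put $Q=I-\bar u\bar u^T$. Near $0$, the eigenvalue $\mu(\nu)$ is simple, and both it and its eigenvector $u(\nu)$ are smooth, with $\mu(0)=0$ and $u(0)=\bar u$. The sign of $u$ does not affect the algorithm. The other eigenvalues $\mu_j(\nu)$ are Lipschitz and bounded away from zero.

**Lemma 4.5.** Assume (S). Let $e=\|\nu\|>0$ be small, and let $\nu^+$ be the successor of $\nu$ in Algorithm 2.

(i) At a long step, $\mu\neq0$, $\hat p=p$ and $\|\nu^+\|=O(e^2)$.

(ii) At a short step with index $j$, $\|\nu^+\|=O(e)$ and

$$w(\nu^+)=\big(I-A(0)^2/\mu_j(0)^2\big)Qw+O(e\|w\|).$$

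*Proof.* The implicit function theorem gives a smooth curve $\Gamma(t)=t\bar u+O(t^2)$ with $\bar u^T\Gamma(t)=t$ and $QY(\Gamma(t))=0$. Write $Y(\Gamma(t))=\varphi(t)\bar u$, so that $\varphi(0)=\varphi'(0)=0$.

Put $t=\bar u^T\nu$ and $\xi=\nu-\Gamma(t)$, which lies in the range of $Q$. Then

$$Y(\nu)=\varphi(t)\bar u+A(0)\xi+O(e\|\xi\|). \tag{4.12}$$

Hence $\|QY\|\asymp\|\xi\|$ and $\|Y\|\asymp|\varphi(t)|+\|\xi\|$, while $e\asymp|t|+\|\xi\|$. By the definition of the multiplicity, $p\ge2$ and $\varphi(t)=at^p+O(t^{p+1})$ with $a\ne0$.

(i) Here $Y=yu+w$, with $\|w\|\le y^2$ and $y=O(e)$. Therefore $\|\xi\|\asymp\|QY\|=O(e|y|)$. It follows that $\nu=t\bar u+O(e^2)$ and $|t|\asymp e$. Taking the $\bar u$-component of (4.12) gives

$$y=\varphi(t)(1+O(e)),\qquad\text{and so}\qquad \|\xi\|=O(e^{p+1}).$$

Differentiation along the curve gives $A(\Gamma(t))\Gamma'(t)=\varphi'(t)\bar u$. Multiplying by $u(\Gamma(t))^T$, we obtain $\mu(\Gamma(t))=\varphi'(t)(1+O(e))$. Since $\mu(\nu)-\mu(\Gamma(t))=O(e^{p+1})$, also $\mu(\nu)=\varphi'(t)(1+O(e))\neq0$. Thus

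$$\frac y\mu=\frac tp\,(1+O(e)).$$

Consequently $\log|y|/\log|y/\mu|\to p$ as $e\to0$, and $\hat p=p$ for small $e$. Since $\|w\|/\mu^2\le(y/\mu)^2=O(e^2)$,

$$\nu^+=\nu-p\,\frac y\mu\,u-\frac p{\mu^2}Aw=O(e^2).$$

(ii) Here $h=1/\mu_j(0)^2+O(e)$. The displacement $\Delta=-h(Aw+\mu yu)$ satisfies

$$\|\Delta\|\lesssim\|w\|+e|y|\lesssim\|Y\|\lesssim e .$$

The projector $I-uu^T$ is Lipschitz in $\nu$ and commutes with $A$, so

$$w(\nu^+)=w-hA^2w+O(\|\Delta\|\,\|Y\|).$$

Because $y^2<\|w\|$, the remainder is $O(e\|w\|+ey^2)=O(e\|w\|)$. Replacing $A$ by $A(0)$, $h$ by $1/\mu_j(0)^2$, and $w$ by $Qw$ causes errors of the same size. ∎

*Proof of Theorem 4.3.* The matrices in Lemma 4.5(ii) commute, and their product over $j=1,\dots,N-1$ is zero. Hence $N-1$ consecutive short steps, taken at distance $O(e)$ from the solution, multiply $\|w\|$ by $O(e)$.

Start from any iterate with small error $e$, and put $K=(4p-1)(N-1)$. During at most $K$ consecutive short steps the error remains $O(e)$. If the algorithm stops, it has reached $\bar\nu$, by (S). Otherwise there are two cases.

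- One of the next $K+1$ steps is long. The first such step produces error $O(e^2)$, by Lemma 4.5(i).
- All of the next $K+1$ steps are short. After $K$ of them, $y^2<\|w\|=O(e^{4p})$. Then $\|Y\|=O(e^{2p})$, and (S) shows that the error is $O(e^2)$.

Thus the iteration splits into blocks of at most $K+1\le4pN$ steps. For a fixed $C\ge1$, a block that starts with small error $e$ has errors at most $Ce$ and ends with error at most $Ce^2$.

Choose $U$ so small that these estimates apply and $C\|\nu^{(0)}-\bar\nu\|\le\frac12$. By induction, the errors in block $l=0,1,\dots$ are at most $(C\|\nu^{(0)}-\bar\nu\|)^{2^l}$. Iterate $k$ lies in a block with $l\ge\lfloor k/(4pN)\rfloor$, which completes the proof. ∎

## 5. Conclusion

Under (H) and (E), a suitable step length in the least squares iteration preserves contraction at every step and gives local Q-order at least $(1+\gamma)^{1/r}$. For each $r\ge2$, this order is the best possible in the worst case over problems with $r$ distinct singular values, even for randomized rules with unlimited memory. For $\gamma=1$, the lower bound already holds under the hypotheses of [16]. Under (S), the same direction gives local R-superlinear convergence without knowledge of the multiplicity.

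These results count iterations in exact arithmetic, and their limits are solutions of the Lagrange equations, which need not be minimizers. Both algorithms use spectral information, and we do not claim that they are cheaper than Newton-type methods. Theorem 4.2 does not determine the best order for data smoother than $C^3$ or for each separate pair $(n,m)$. We do not claim that the order in Theorem 4.3 is optimal.
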